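\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Top}{top}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\xa}{\mathsf{a}}
\newcommand{\xb}{\mathsf{b}}
\newcommand{\xf}{\mathsf{f}}
\newcommand{\xg}{\mathsf{g}}
\newcommand{\xt}{\mathsf{t}}

\begin{document}

\title{A Short Derivation of the Eigenvalue Statistics\\ for Nakagami-Hoyt Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiple-input multiple-output (MIMO) channels with independent and identically distributed Nakagami-$q$ (Hoyt) entries are studied for all numbers of antennas. Kumar and Pandey obtained the joint density of the eigenvalues as a Pfaffian, the level density as a Laguerre series, and the correlation functions of all orders. A simpler proof of these three results is given, starting from the classical real and complex Wishart densities. The channel average of each suitably normalized multivariate Laguerre polynomial is shown to be either zero or a power of $(1-q^2)/(1+q^2)$. This determines the joint density as a sum of products of two determinants, and the results follow by carrying out the sum. No diffusion equation, group integral formula or skew-orthogonal polynomial is needed, and one calculation covers even and odd dimensions.
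\end{abstract}

\begin{IEEEkeywords}
Channel capacity, Hoyt distribution, Laguerre crossover ensemble, MIMO channels, Multivariate Laguerre polynomials, Pfaffians, Random matrices.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{wireless} link with several antennas at each end is described by a random channel matrix $\bH$, and its capacity is a statistic of the eigenvalues of $\bH^\dag\bH$ \cite{Tltr}. Under Rayleigh fading these eigenvalues form the Laguerre unitary ensemble (LUE). Under one-sided Gaussian fading the entries are real and one has the Laguerre orthogonal ensemble (LOE). Nakagami-$q$ or Hoyt fading \cite{Hoyt,Nak} lies between the two, the real and imaginary parts of each entry having different variances.

The $2\times2$ Hoyt channel was treated by Fraidenraich \textit{et al.} \cite{FLC}. Kumar and Pandey \cite{KP} solved the problem in all dimensions, using their theory of crossover ensembles \cite{KP1,KP2}. They derive a Fokker-Planck equation for the eigenvalues, transform it into a free fermion problem, and let the resulting propagator act on the LOE density. The Pfaffian so obtained is expanded with the help of the skew-orthogonal polynomials of the LOE. Dyson's integration theorems then give the correlation functions, and separate summations for even and odd dimension give the level density. Laguerre crossovers had been studied earlier with a similar formalism by Forrester, Nagao and Honner \cite{FNH}.

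The shortest alternative known to us replaces the Fokker-Planck step by the Berezin-Karpelevich integral \cite{BK}, that is, by the noncentral complex Wishart density, and then applies de Bruijn's formula \cite{dB}. This route is laid out in \cite{YN} for the symplectic-unitary crossover. It moves the first difficulty into the group integral and leaves the kernels still to be found. For these one constructs skew-orthogonal polynomials, or uses the general Pfaffian formula of \cite{TW,Rains} and inverts an antisymmetric Gram matrix, as in \cite{LW} for a related model. For the LOE itself, Widom \cite{Widom} obtained the kernel by an operator method.

The aim of this paper is to prove the exact results of \cite{KP} without these tools. We compute the averages of the multivariate Laguerre polynomials, in two steps. A comparison of degrees shows that mixing in Rayleigh noise only multiplies each average by a power of the crossover parameter. One integration by parts shows that each LOE average is $0$ or $1$. The joint probability density (JPD) is thereby known term by term. The level density can be read off from it, and an elementary summation gives the Pfaffians with their kernels already in explicit form. From random matrix theory we use only the LOE and LUE densities \cite{James}, and we do not need their normalization constants.

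Several ingredients have precedents. Multivariate Laguerre polynomials are known eigenfunctions of the Laguerre diffusion \cite{BF}. Our proof of the corresponding Lemma~\ref{lemNoise} is the standard Wiener chaos argument; see \cite{Not} for real matrices. Lemma~\ref{lemReal} is a vanishing integral of the kind studied in \cite{RV,SK}. The derivative relation behind it also underlies the skew-orthogonal polynomials of \cite{AFNM,KP}. Lemma~\ref{lemSum} is a case of the Pfaffian minor summation formula \cite{IW}, and (\ref{marg}) is the usual rule for integrating a product of Slater determinants \cite{Low}. All of these are proved below. Our contribution is the route through the expansion (\ref{expansion}) and its direct summation.

Sec.~\ref{secNq} fixes the parameters. Sec.~\ref{secMIMO} states the results and the expansion on which they rest. Sec.~\ref{secCap} draws a consequence for the channel capacity, and Sec.~\ref{secConc} concludes. The proofs are in Appendices~\ref{appLag}--\ref{appZero}.

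\section{Nakagami-$q$ Distribution}
\label{secNq}

A Nakagami-$q$ path gain has the form $X+\mathrm{j}Y$, with $X$ and $Y$ independent zero mean Gaussians of variances $\sigma_X^2$ and $\sigma_Y^2$, not both zero. Multiplication by $\mathrm{j}$ exchanges the variances, so we may assume $\sigma_X\ge\sigma_Y$. We put
\begin{equation}
\Omega=\sigma_X^2+\sigma_Y^2,\qquad q=\frac{\sigma_Y}{\sigma_X},\qquad r=e^{-\tau}=\frac{1-q^2}{1+q^2}.
\end{equation}
One-sided Gaussian fading is $q=0$, $\tau=0$, and Rayleigh fading is $q=1$, $\tau=\infty$. In general
\begin{equation}
\label{var}
\sigma_X^2=r\Omega+(1-r)\frac{\Omega}{2},\qquad \sigma_Y^2=(1-r)\frac{\Omega}{2}.
\end{equation}

\section{MIMO Channel Model and Crossover Results}
\label{secMIMO}

Consider $N_t$ transmitting and $N_r$ receiving antennas, and let the entries of $\bH$ be independent copies of $X+\mathrm{j}Y$. Put $N=\min(N_t,N_r)$, $M=\max(N_t,N_r)$ and
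\begin{equation}
\alpha=2a+1=M-N.
\end{equation}
Transposing if necessary, we take $\bH$ to be $M\times N$. By (\ref{var}) we may write
\begin{equation}
\label{mix}
\bH=\sqrt{r}\,\bH_0+\sqrt{1-r}\,\bH_1,
\end{equation}
where $\bH_0$ and $\bH_1$ are independent channel matrices with the same $\Omega$ and with $q=0$ and $q=1$. We denote by $P$ the JPD of the unordered eigenvalues $\lambda_1,\dots,\lambda_N$ of $\bH^\dag\bH$, and by
\begin{equation}
R_n(\lambda_1,\dots,\lambda_n)=\frac{N!}{(N-n)!}\int P\,d\lambda_{n+1}\cdots d\lambda_N
\end{equation}
the $n$-level correlation function. Unmarked integrals run over $(0,\infty)$ in each variable, and densities are identified when they agree almost everywhere.

Let $w_a(x)=x^ae^{-x}$, and let $L_j=L_j^{(\alpha)}$ be the associated Laguerre polynomials. For $j\ge0$ define
\begin{align}
\label{deff}
f_j(x)&=\beta_j\,w_a(x)L_j(2x), & \beta_j&=\frac{2\,\Gamma(\frac j2+1)}{\Gamma(\frac j2+a+1)},\\
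\label{defg}
g_j(x)&=\gamma_j\,w_{a+1}(x)L_j(2x), & \gamma_j&=\frac{\Gamma(\frac{j+1}2)}{\Gamma(\frac{j+3}2+a)},
\end{align}
and put $f_{-1}=0$. The constants are chosen so that (Appendix~\ref{appLag})
\begin{equation}
\label{basic}
\int f_jg_k\,dx=\delta_{jk},\qquad 2g_j'=f_{j+1}-f_{j-1}.
\end{equation}
We write $\hat f_j=e^{j\tau}f_j$, $\hat g_j=e^{-j\tau}g_j$ and $(u\wedge v)(x,y)=u(x)v(y)-v(x)u(y)$. For $\tau>0$ and $s=0,1,\dots$ let
\begin{equation}
\label{tb}
t_s=\sum_{\nu\ge0}\hat g_{s+2\nu},\qquad
b_s=\sum_{\nu\ge0}\hat g_{s+2\nu}\wedge t_{s+2\nu+1}=\sum_{j\ge s}t_j\wedge t_{j+1}.
\end{equation}
The last equality follows from $\hat g_j=t_j-t_{j+2}$. For $\tau=0$ the series are replaced by
\begin{equation}
\label{tbzero}
t_s(x)=\frac12\Big[(-1)^s+\int_x^\infty f_{s-1}(y)\,dy\Big],\qquad
b_s(x,y)=\frac14\sgn(x-y)-\sum_{j=0}^{s-1}(t_j\wedge t_{j+1})(x,y).
\end{equation}
The functions $\omega^{(\tau)}$ and $\mathcal G^{(\tau)}$ of \cite{KP} are $t_0$ and $2b_0$. Finally, the three kernels are
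\begin{equation}
\label{kernels}
\begin{gathered}
S_N(x,y)=\sum_{j=0}^{N-1}f_j(x)g_j(y)+\hat f_{N-1}(x)\,t_{N+1}(y),\\
A_N=\frac12\sum_{j=0}^{N-2}\hat f_{j+1}\wedge\hat f_j,\qquad B_N=-2b_N .
\end{gathered}
\end{equation}

\begin{theorem}[Kumar and Pandey \cite{KP}]
\label{main}
Let $M\ge N\ge1$, $\Omega>0$ and $0\le\tau<\infty$, and put $x_l=\lambda_l/(2\Omega)$.

(i) With $m=\lceil N/2\rceil$ and $\Delta(\lambda)=\prod_{i<l}(\lambda_i-\lambda_l)$, the JPD is
\begin{equation}
\label{JPD}
P=\frac{2^me^{N(N-1)\tau/2}}{(2\Omega)^{N(N+1)/2}}\,C_N\,\Delta(\lambda)\,\Pf[\mathbf F]\prod_{l=1}^Nw_a(x_l),
\end{equation}
where
\begin{equation}
C_N=\frac{\pi^{N/2}}{2^N}\prod_{k=1}^N\frac1{\Gamma(\frac k2+1)\Gamma(\frac{k+1}2+a)}.
\end{equation}
The antisymmetric $2m\times2m$ matrix $\mathbf F$ has entries $F_{il}=2b_0(x_i,x_l)$ for $i,l\le N$ and, when $N$ is odd, $F_{i,N+1}=t_0(x_i)$ for $i\le N$.

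(ii) For $1\le n\le N$,
\begin{equation}
\label{Rn}
R_n=\frac1{(2\Omega)^n}\Pf\begin{bmatrix}-A_N(x_i,x_l)&S_N(x_i,x_l)\\-S_N(x_l,x_i)&B_N(x_i,x_l)\end{bmatrix}_{i,l=1,\dots,n}.
\end{equation}

(iii) The level density is $R_1(\lambda)=S_N(x,x)/(2\Omega)$ with $x=\lambda/(2\Omega)$. For $\tau>0$ and $u=\lambda/\Omega$ this reads
\begin{equation}
\label{dens}
\begin{split}
R_1(\lambda)=\frac{w_\alpha(u)}{\Omega}\Bigg[&\sum_{j=0}^{N-1}\frac{j!\,L_j(u)^2}{\Gamma(j+\alpha+1)}\\
&+\frac{\Gamma(\frac{N+1}2)L_{N-1}(u)}{2^{\alpha}\,\Gamma(\frac{N+1}2+a)}
\sum_{\nu=1}^\infty\frac{e^{-2\nu\tau}\,\Gamma(\frac N2+\nu)}{\Gamma(\frac N2+\nu+a+1)}L_{N-1+2\nu}(u)\Bigg].
\end{split}
\end{equation}
For $\tau=0$, with $\Gamma(s,x)=\int_x^\infty y^{s-1}e^{-y}dy$, it reads
\begin{equation}
\label{denszero}
\begin{split}
2\Omega R_1(\lambda)={}&\sum_{j=0}^{N-1}f_j(x)g_j(x)\\
&+\frac{f_{N-1}(x)}2\Bigg[(-1)^{N+1}+\beta_N\sum_{\mu=0}^N\binom{N+\alpha}{N-\mu}\frac{(-2)^\mu}{\mu!}\Gamma(\mu+a+1,x)\Bigg].
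\end{split}
\end{equation}
\end{theorem}

The Pfaffian in (\ref{Rn}) is the standard form \cite{Mehta} of the quaternion determinant with blocks
$\left[\begin{smallmatrix}S_N(x,y)&A_N(x,y)\\B_N(x,y)&S_N(y,x)\end{smallmatrix}\right]$,
and (\ref{kernels}) are the kernels of \cite{KP}.\footnote{The comparison, which the proof does not use, is as follows. Let $c=N\bmod2$, $j=2\mu+c$ and $\rho_j=\sqrt{\gamma_j/(2\beta_j)}$. The functions in \cite[App.~C]{KP} are $\phi_{2\mu}=\rho_j\hat f_j$, $\psi_{2\mu}=2\rho_j(c\,t_0-t_{j+1})$, $\phi_{2\mu+1}=(\hat f_{j+1}-\hat f_{j-1})/(2\rho_j)$ and $\psi_{2\mu+1}=\hat g_j/\rho_j$. The unpaired ones for odd $N$ are $\hat f_{N-1}$ and $-2t_N$. Substitution in the kernels defined there gives (\ref{kernels}).}

Since $\Omega$ only rescales the eigenvalues, we take $\Omega=1/2$ in all proofs, so that $x_l=\lambda_l$. For a set of integers $\bk=\{0\le k_1<\dots<k_N\}$ put
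\begin{equation}
f_\bk=\det[f_{k_i}(x_l)]_{i,l=1}^N,\qquad g_\bk=\det[g_{k_i}(x_l)]_{i,l=1}^N,\qquad |\bk|=\sum_{i=1}^N(k_i-i+1),
\end{equation}
and define $\hat f_\bk$, $\hat g_\bk$ in the same way. Let $\bo=\{0,1,\dots,N-1\}$. We call $\bk$ \emph{even} if every $k_i-i+1$ is even. The theorem rests on the following expansion, proved in Appendix~\ref{appExp}.

\begin{proposition}
\label{propExp}
For $\Omega=1/2$ and $0<\tau<\infty$,
\begin{equation}
\label{expansion}
P=\frac1{N!}\sum_{\bk\text{ even}}r^{|\bk|}f_\bo\,g_\bk=\frac1{N!}\sum_{\bk\text{ even}}\hat f_\bo\,\hat g_\bk .
\end{equation}
\end{proposition}

As $\tau\to\infty$ only the term $\bk=\bo$ remains, which is the Rayleigh density. The form of (\ref{dens}) is also visible. On integrating over $N-1$ variables, (\ref{basic}) removes every $\bk$ that differs from $\bo$ in more than one element. The even sets that survive are $\{0,\dots,N-2,N-1+2\nu\}$. The set with $\nu=0$ gives the first sum in (\ref{dens}), and each $\nu\ge1$ gives one term of the second. Appendix~\ref{appSum} does this for every $n$ and proves the theorem for $\tau>0$. Appendix~\ref{appZero} treats $\tau=0$.

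\section{Shannon Channel Capacity}
\label{secCap}

When a total power $\mathcal P>0$ is shared equally among the transmitting antennas, the ergodic capacity is $\mathcal C(q)=\int\log_2(1+\mathcal P\lambda/N_t)R_1(\lambda)\,d\lambda$ \cite{Tltr,KP}. For $0<q\le1$, (\ref{dens}) gives
\begin{equation}
\mathcal C(q)=\mathcal C(1)+\sum_{\nu\ge1}c_\nu r^{2\nu},
\end{equation}
where $c_\nu$ is a positive multiple of $\int\ln(1+\kappa u)\,w_\alpha L_{N-1}L_{N-1+2\nu}\,du$ and $\kappa=\mathcal P\Omega/N_t$.

Every $c_\nu$ is negative. Indeed $\ln(1+\kappa u)=\int(1-e^{-su})e^{-s/\kappa}\,ds/s$, so by orthogonality it suffices that $\int e^{-su}w_\alpha L_jL_k\,du>0$ for $s>0$. To see this put $u=\theta v$ with $\theta=1/(1+s)$, and use orthogonality together with the formula $L_j(\theta v)=\sum_{i=0}^j\binom{j+\alpha}{j-i}\theta^i(1-\theta)^{j-i}L_i(v)$ \cite[Ch.~22]{AS}, whose coefficients are positive. Since $\mathcal C$ is continuous at $q=0$ by (\ref{mix}), it increases strictly with $q$ on $[0,1]$ at fixed $\Omega$. This confirms the trend found numerically in \cite{KP}.

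\section{Conclusion}
\label{secConc}

The exact eigenvalue statistics of the Nakagami-$q$ channel with independent and identically distributed entries have been derived from the two relations (\ref{basic}) and the two Wishart densities. The expansion (\ref{expansion}) also gives each kernel a meaning that does not depend on the parity of $N$. The kernel $A_N$ removes two adjacent indices from $\{0,\dots,N-1\}$, the kernel $B_N$ adds two indices outside this set, and the last term of $S_N$ raises the index $N-1$ by an even amount.

\appendices

\section{Laguerre Determinants}
\label{appLag}

We use the following standard facts \cite[Ch.~22]{AS}, valid for $\alpha\ge0$ and $u\ge0$, with $L_{-1}=0$:
\begin{gather}
\label{L1}
\int w_\alpha L_jL_k\,du=\frac{\Gamma(j+\alpha+1)}{j!}\delta_{jk},\qquad |L_j(u)|\le\binom{j+\alpha}{j}e^{u/2},\\
\label{L2}
uL_j'=jL_j-(j+\alpha)L_{j-1},\qquad (2j+\alpha+1-u)L_j=(j+1)L_{j+1}+(j+\alpha)L_{j-1}.
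\end{gather}
The duplication formula gives $\beta_j\gamma_j=2^{\alpha+1}j!/\Gamma(j+\alpha+1)$, and hence the first relation in (\ref{basic}). With $u=2x$, (\ref{L2}) gives
\[
2g_j'(x)=\gamma_jw_a(x)\big[(\alpha+1-u)L_j(u)+2uL_j'(u)\big]
=\gamma_jw_a(x)\big[(j+1)L_{j+1}(u)-(j+\alpha)L_{j-1}(u)\big].
\]
This is the second relation, because $(j+1)\gamma_j=\beta_{j+1}$ and, for $j\ge1$, $(j+\alpha)\gamma_j=\beta_{j-1}$.

By (\ref{L1}), $|g_j(x)|\le\mathrm{const}\,(j+1)^ax^{a+1}$. For $\tau>0$ all our series therefore converge absolutely. When each variable also carries a factor $f_j$, they may be integrated term by term against polynomials and against $e^{\sum x_l/2}$. A signed measure on $[0,\infty)^n$ that integrates $e^{\sum x_l/2}$ absolutely is determined by its moments, since its Fourier transform is analytic in a tube around $\mathbb R^n$. The eigenvalue law is such a measure: $\sum x_l=\tr\bH^\dag\bH$ is a sum of squares of independent Gaussians of variance at most $1/2$.

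Expanding the determinants and using (\ref{basic}) gives, for index sets of any common size $N$,
\begin{equation}
\label{biorth}
\int f_\bk\,g_{\bk'}\,dx_1\cdots dx_N=N!\,\delta_{\bk\bk'} .
\end{equation}
The classical eigenvalue densities \cite{James} for $\bH_0$ and $\bH_1$ are
\begin{equation}
\label{wishart}
P_{\rm LOE}\propto|\Delta(x)|\prod_lw_a(x_l)\propto f_\bo\sgn\Delta(x),\qquad
P_{\rm LUE}\propto\Delta(x)^2\prod_lw_\alpha(2x_l)\propto f_\bo\,g_\bo .
\end{equation}

The multivariate Laguerre polynomial $\Phi_\bk=f_\bk/f_\bo$ is symmetric and of degree $|\bk|$. Every symmetric polynomial $p$ of degree $d$ is a combination of the $\Phi_\bk$ with $|\bk|\le d$: expand $p\Delta$ in products of Laguerre polynomials and antisymmetrize. Since $g_j$ is a constant multiple of $xf_j$, we have $\Phi_\bk\Phi_{\bk'}P_{\rm LUE}\propto f_\bk g_{\bk'}$. Hence, by (\ref{biorth}), $\Phi_\bk$ is orthogonal under $P_{\rm LUE}$ to every symmetric polynomial of degree less than $|\bk|$.

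\section{Expansion of the JPD}
\label{appExp}

For a complex $M\times N$ matrix $\bZ$, let $\Phi_\bk(\bZ)$ be the value of $\Phi_\bk$ at the eigenvalues of $\bZ^\dag\bZ$. Expressing it through the traces $\tr(\bZ^\dag\bZ)^j$ shows that it is a polynomial of degree $2|\bk|$ in the real and imaginary parts of the entries.

\begin{lemma}
\label{lemNoise}
For every $\bZ$ and $0\le r\le1$, $\ \E\,\Phi_\bk(\sqrt r\,\bZ+\sqrt{1-r}\,\bH_1)=r^{|\bk|}\Phi_\bk(\bZ)$.
\end{lemma}

\begin{IEEEproof}
On real polynomials in the real and imaginary parts of the entries, consider the inner product $\langle p_1,p_2\rangle=\E[p_1(\bH_1)p_2(\bH_1)]$. We claim that
\begin{equation}
\label{perp}
\langle\Phi_\bk,p\rangle=0\quad\text{if }\deg p<2|\bk|.
\end{equation}
Both $\Phi_\bk$ and the law of $\bH_1$ are invariant under $\bZ\mapsto\mathbf U\bZ\mathbf V$ with $\mathbf U$, $\mathbf V$ unitary. By averaging we may assume that $p$ is invariant too. It is then determined by its values on real diagonal matrices, where it is symmetric and even in each entry. So $p$ is a symmetric polynomial of degree less than $|\bk|$ in the eigenvalues of $\bZ^\dag\bZ$, and (\ref{perp}) follows from Appendix~\ref{appLag}.

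Let $Tp(\bZ)=\E\,p(\sqrt r\,\bZ+\sqrt{1-r}\,\bH_1)$. This operator multiplies a monomial of degree $d$ by $r^{d/2}$ and adds terms of lower degree. It is symmetric, because for an independent copy $\bH_1'$ of $\bH_1$ the Gaussian pair $(\bH_1',\sqrt r\,\bH_1'+\sqrt{1-r}\,\bH_1)$ is exchangeable. Thus $p=(T-r^{|\bk|})\Phi_\bk$ has degree less than $2|\bk|$, and (\ref{perp}) gives $\langle p,p\rangle=\langle\Phi_\bk,(T-r^{|\bk|})p\rangle=0$. Hence $p=0$.
\end{IEEEproof}

\begin{lemma}
\label{lemReal}
$\E\,\Phi_\bk(\bH_0)$ equals $1$ if $\bk$ is even, and $0$ otherwise.
\end{lemma}

\begin{IEEEproof}
By (\ref{wishart}) the average is $J(\bk)/J(\bo)$, where
\[
J(k_1,\dots,k_N)=\int\sgn\Delta(x)\prod_{l=1}^Nf_{k_l}(x_l)\,dx_l .
\]
The function $J$ is antisymmetric in its indices and vanishes if one of them is $-1$. We show that
\begin{equation}
\label{slide}
J(j+1,k_2,\dots,k_N)=J(j-1,k_2,\dots,k_N)\quad\text{if }j\ge0\text{ and }j\notin\{k_2,\dots,k_N\}.
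\end{equation}
By (\ref{basic}), the difference of the two sides is the same integral with $2g_j'(x_1)$ as first factor. Integrate by parts in $x_1$, noting that $g_j$ vanishes at $0$ and $\infty$. As a function of $x_1$, $\sgn\Delta$ is a step function. Its jump at $x_l$ is $2(-1)^l$ times $\sgn\Delta$ of the other $N-2$ variables, since each sign involving $x_l$ and one of these occurs twice. The jump thus does not depend on $x_l$. Its contribution therefore contains the factor $\int g_jf_{k_l}\,dx_l=0$, which proves (\ref{slide}).

Now lower the indices in turn, in steps of two. Suppose that $k_1,\dots,k_{i-1}$ have reached $0,\dots,i-2$. As long as $k_i\ge i$, the value $k_i-1$ is unoccupied and (\ref{slide}) applies. If $k_i-i+1$ is even, $k_i$ reaches $i-1$ and we go on to the next index. If it is odd, $k_i$ reaches $i-2$. This is a repeated index or $-1$, and so $J(\bk)=0$.
\end{IEEEproof}

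\begin{IEEEproof}[Proof of Proposition~\ref{propExp}]
Conditioning on $\bH_0$ in (\ref{mix}), the two lemmas give
\begin{equation}
\label{moments}
\E\,\Phi_\bk(\bH)=\begin{cases}r^{|\bk|},&\bk\text{ even},\\0,&\text{otherwise},\end{cases}\qquad 0\le r\le1 .
\end{equation}
By (\ref{biorth}), integrating $\Phi_\bk$ against the series (\ref{expansion}) gives the same values. The series and the eigenvalue law are both symmetric, so all their moments agree. By Appendix~\ref{appLag} they coincide.
\end{IEEEproof}

\section{Pfaffian Forms of the JPD and the Correlation Functions}
\label{appSum}

Let $0<\tau<\infty$ and fix $x_1,\dots,x_n$. To keep track of signs, take anticommuting symbols $\xi_1,\eta_1,\dots,\xi_n,\eta_n$ and put
\[
\xf_j=\sum_l\hat f_j(x_l)\xi_l,\quad \xg_j=\sum_l\hat g_j(x_l)\eta_l,\quad
\xt_s=\sum_lt_s(x_l)\eta_l,\quad \xb_s=\sum_{i<l}b_s(x_i,x_l)\eta_i\eta_l .
\]
The coefficient of $\eta_1\cdots\eta_n$ in $\xg_{k_1}\cdots\xg_{k_n}$ is $\det[\hat g_{k_i}(x_l)]$. Likewise, by the definition of the Pfaffian, for anticommuting $\theta_i$ the coefficient of $\theta_1\cdots\theta_{2m}$ in $\exp(\sum_{i<l}K_{il}\theta_i\theta_l)$ is $\Pf[K]$. A product $\mathsf{uv}$ of two linear forms commutes with everything and satisfies $e^{\mathsf{uv}}=1+\mathsf{uv}$. From (\ref{tb}),
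\begin{equation}
\label{rec}
\xt_s=\xg_s+\xt_{s+2},\qquad \xb_s=\xg_s\xt_{s+1}+\xb_{s+2}=\xt_s\xt_{s+1}+\xb_{s+1}.
\end{equation}

\begin{lemma}
\label{lemSum}
Let $\Sigma_s$ be the sum of $\xg_{e_1}\cdots\xg_{e_p}$ over all $p\ge0$ and all $s\le e_1<\dots<e_p$ with $e_i\equiv s+i-1\pmod 2$. Then $\Sigma_s=(1+\xt_s)e^{\xb_s}$.
\end{lemma}

\begin{IEEEproof}
By absolute convergence we may suppose that $\xg_j=0$ for large $j$. Both sides are then $1$ for large $s$. Separating the terms with $e_1=s$ gives $\Sigma_s=\xg_s\Sigma_{s+1}+\Sigma_{s+2}$. By downward induction and (\ref{rec}),
\begin{align*}
\Sigma_s&=\big[\xg_s(1+\xt_{s+1}+\xt_{s+1}\xt_{s+2})+1+\xt_{s+2}\big]e^{\xb_{s+2}}\\
&=(1+\xg_s+\xt_{s+2})(1+\xg_s\xt_{s+1})e^{\xb_{s+2}}=(1+\xt_s)e^{\xb_s},
\end{align*}
as required.
\end{IEEEproof}

\subsection{The JPD}

Take $n=N$. The sum of $\hat g_\bk$ over even $\bk$ is the coefficient of $\eta_1\cdots\eta_N$ in $\Sigma_0=(1+\xt_0)e^{\xb_0}$. For even $N$ it is $\Pf[b_0(x_i,x_l)]$. For odd $N$ it is the coefficient of $\eta_1\cdots\eta_{N+1}$ in $\exp(\xb_0+\xt_0\eta_{N+1})$, with one more symbol $\eta_{N+1}$. In both cases it equals $2^{m-N}\Pf[\mathbf F]$.

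By the duplication formula, the leading coefficient of the polynomial $f_{k-1}/w_a$ is
\[
\frac{(-2)^{k-1}\beta_{k-1}}{(k-1)!}=\frac{(-1)^{k-1}k\sqrt\pi}{\Gamma(\frac k2+1)\Gamma(\frac{k+1}2+a)} .
\]
Hence $\hat f_\bo/N!=2^NC_Ne^{N(N-1)\tau/2}\Delta(x)\prod_lw_a(x_l)$. Multiplying the two factors in (\ref{expansion}) gives (\ref{JPD}).

\subsection{The Correlation Functions}

Write $\Top(\cdot)$ for the coefficient of $\xi_1\eta_1\cdots\xi_n\eta_n$, so that
\[
\Top(\xf_{j_1}\xg_{k_1}\cdots\xf_{j_n}\xg_{k_n})=\det[\hat f_{j_i}(x_l)]\det[\hat g_{k_i}(x_l)].
\]
A set $\bk$ is specified by its \emph{holes} $\bo\setminus\bk=\{d_1<\dots<d_p\}$ and by $\bk\setminus\bo=\{e_1<\dots<e_p\}$. An element $k_i$ of $\bk\cap\bo$ has $k_i-i+1$ holes below it, and $e_i=k_{N-p+i}$. So $\bk$ is even exactly when
\begin{enumerate}
\item[(a)] each element of $\bk\cap\bo$ has an even number of holes below it, and
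\item[(b)] $e_i\equiv N-p+i-1\pmod2$ for every $i$.
\end{enumerate}

We first integrate one term of (\ref{expansion}). By (a), moving the rows $d_1,\dots,d_p$ of $\hat f_\bo$ to the bottom causes no change of sign. The common indices then occupy the same rows in $\hat f_\bo$ and $\hat g_\bk$. Expand both determinants along their last $N-n$ columns. By (\ref{biorth}), two minors from these columns integrate to zero unless they use the same common indices. In that case the integral is $(N-n)!$ and the two cofactor signs cancel. Therefore
\begin{equation}
\label{marg}
\begin{split}
\frac1{(N-n)!}\int\hat f_\bo\,\hat g_\bk\,dx_{n+1}\cdots dx_N
&=\Top\Big(\prod_{j\in\bk\cap\bo}(1+\xf_j\xg_j)\prod_{i=1}^p\xf_{d_i}\xg_{e_i}\Big)\\
&=\Top\Big(e^{\sum_{j<N}\xf_j\xg_j}\;\xf_{d_p}\cdots\xf_{d_1}\;\xg_{e_1}\cdots\xg_{e_p}\Big).
\end{split}
\end{equation}
The factors added in the second line have no effect because $\xf_{d_i}^2=0$.

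Now sum over even $\bk$. For each parity of $p$ the sequences $(d_i)$ and $(e_i)$ may be summed independently, since sequences of unequal length contribute nothing to $\Top$. Put $\xa=\sum_{j=0}^{N-2}\xf_{j+1}\xf_j$.

For even $p$, (a) says that the holes form a disjoint union of pairs $\{j,j+1\}$. The sum of $\xf_{d_p}\cdots\xf_{d_1}$ is thus $\prod_{j=0}^{N-2}(1+\xf_{j+1}\xf_j)=e^{\xa}$. By (b), the sum of $\xg_{e_1}\cdots\xg_{e_p}$ is the part of $\Sigma_N$ of even degree, which is $e^{\xb_N}$.

For odd $p$, the holes consist of $N-1$ and such a union, and they give $\xf_{N-1}e^{\xa}$. By (b), the $e_i$ give the part of $\Sigma_{N+1}$ of odd degree. This is $\xt_{N+1}e^{\xb_{N+1}}=\xt_{N+1}e^{\xb_N}$, by (\ref{rec}).

The two cases add up to $(1+\xf_{N-1}\xt_{N+1})e^{\xa+\xb_N}$. Hence
\begin{align*}
R_n&=\Top\exp\Big(\sum_{j<N}\xf_j\xg_j+\xf_{N-1}\xt_{N+1}+\xa+\xb_N\Big)\\
&=\Top\exp\Big(\sum_{i,l}S_N(x_i,x_l)\xi_i\eta_l+\sum_{i<l}\big[2A_N(x_i,x_l)\xi_i\xi_l-\tfrac12B_N(x_i,x_l)\eta_i\eta_l\big]\Big).
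\end{align*}
Each contributing term has equally many factors $A_N$ and $B_N$, so the coefficients $2$ and $-\frac12$ may be replaced by $-1$ and $1$. This proves (\ref{Rn}). For $n=1$ we get $R_1=S_N(x,x)$, which is (\ref{dens}) by (\ref{deff}) and (\ref{defg}).

\section{The Case $\tau=0$}
\label{appZero}

In each term on the right of (\ref{JPD}) and (\ref{Rn}), every variable carries the weight $w_a$ times a polynomial, and occurs in exactly one of the functions $g_j$, $t_s$, $b_s$. Each moment of these expressions is therefore a polynomial in $e^{\tau}$ and finitely many of the numbers
\begin{equation}
\label{numbers}
\int f_j\,t_s\,dx,\qquad \iint f_j(x)f_k(y)\,b_s(x,y)\,dx\,dy .
\end{equation}
The moments of the left sides are continuous at $\tau=0$ by (\ref{moments}). The functions (\ref{tbzero}) are bounded, so at $\tau=0$ both sides are again determined by their moments. It remains to show that the numbers (\ref{numbers}) are continuous at $\tau=0$.

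By (\ref{basic}), the functions (\ref{tbzero}) satisfy $t_{s+2}=t_s-g_s$ and $b_{s+1}=b_s-t_s\wedge t_{s+1}$. The series (\ref{tb}) satisfy the same recursions with $\hat g_s$ in place of $g_s$. So only $t_0$, $t_1$ and $b_0$ need to be checked. By (\ref{tb}) and (\ref{basic}), the limit of $\int f_jt_s$ for $s=0,1$ is $1$ if $j\equiv s\pmod2$, and $0$ otherwise. For $b_0$ and $j<k$ the limit is $1$ if $j$ is even and $k$ is odd, and $0$ otherwise.

At $\tau=0$ we have $t_0=\frac12$. Since $\int f_0=2$ and $\int f_{j+1}=\int f_{j-1}$, this gives the required values. For $b_0$, let
\[
Q_{jk}=\frac14\iint\sgn(x-y)f_j(x)f_k(y)\,dx\,dy .
\]
Then $Q$ is antisymmetric, $Q_{j,-1}=0$, and (\ref{basic}) gives $Q_{j,k+1}-Q_{j,k-1}=\delta_{jk}$. If $j\equiv k\pmod2$, it follows that $Q_{jk}=Q_{jj}=0$. If $j$ is even and $k$ is odd, it follows that $Q_{jk}=1$ for $j<k$ and $Q_{jk}=0$ for $j>k$. These are the required values. Finally $t_1(y)=\frac14\int\sgn(x-y)f_0(x)\,dx$, so $\int f_jt_1=Q_{0j}$, again as required.

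This proves (\ref{JPD}) and (\ref{Rn}) for $\tau=0$. Equation (\ref{denszero}) is the case $n=1$, with the expansion $L_N(2y)=\sum_{\mu=0}^N\binom{N+\alpha}{N-\mu}(-2y)^\mu/\mu!$ inserted in $t_{N+1}$. The proof of Theorem~\ref{main} is complete.

\end{document}
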